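# A Distributed Newton-Type Method for Network Optimization with a Logarithmic Damped Phase

Claude

*Autonomous unpublished manuscript*

**Abstract**—The distributed Newton method of Jadbabaie, Ozdaglar and Zargham for minimum cost network optimization has a damped phase of $O(\kappa)$ iterations, where $\kappa=M^2LR$. Here $R$ bounds the initial residual, and the Jacobian of the residual is assumed to be $L$-Lipschitz with inverse bounded by $M$. Accelerated Newton methods reduce the exponent of $\kappa$ to $2/7$. Under the same assumptions, with the constants known to the nodes, we reduce the damped phase to $O(\log\kappa)$ iterations by replacing the linearization in that phase with a piecewise linear model on each edge. For $\epsilon\le\min\{R/2,1/(16M^2L)\}$, the method reaches residual $2\epsilon$ using $O(\log(2+\kappa))+\log_2\log_2(1/(M^2L\epsilon))$ derivative evaluations per edge and $O(M\|A\|\log(R/\epsilon))$ communication rounds in total, where $A$ is the incidence matrix. The hidden constants are large but absolute. We prove matching worst-case lower bounds on both counts for deterministic methods.

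## I. INTRODUCTION

Newton-type methods for network optimization converge very quickly near a solution, so their worst-case cost is dominated by the damped phase that comes first. This paper shows that the separability of network costs allows this phase to be shortened exponentially.

We minimize a sum of convex edge costs subject to flow conservation, $Ax=b$. Let $r$ be the residual of the optimality conditions. Jadbabaie, Ozdaglar and Zargham [1] assume that its Jacobian $Dr$ is $L$-Lipschitz and that $\|Dr^{-1}\|\le M$. They allow errors of size $\epsilon<1/(16M^2L)$ in the Newton equation. Starting from a residual of norm at most $R$, their method takes $O(\kappa)$ damped steps, where
$$\kappa=M^2LR,$$
and then converges quadratically to an error neighborhood. Each step runs one consensus scheme for the direction and another for the stepsize.

Later work improved the distributed computation of the direction [2], [3]. The iteration count was improved by acceleration [4]–[7]. For a $\mu$-strongly convex function with $L$-Lipschitz Hessian and initial distance $D$, the global phase takes $(LD/\mu)^{2/7}$ derivative evaluations up to logarithmic factors, and no deterministic method has a smaller exponent for general objectives [5]. From a feasible start, this gives about $\kappa^{2/7}$ evaluations in our setting. First-order methods with optimal gradient and communication counts are also known [8], [9]. Their gradient counts grow with the square root of the condition number of the objective.

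Our main result (Theorem 1) is a distributed method that, for separable costs under the assumptions of [1], uses
$$O(\log(2+\kappa))+\log_2\log_2\frac1{M^2L\epsilon}\ \text{ evaluations per edge},\qquad O\Big(M\|A\|\log\frac R\epsilon\Big)\ \text{ rounds}.$$
The second bound includes all inner iterations. It is of the order needed, in the worst case, to solve a *single* linear Newton system to the same accuracy. The method has no line search and computes no global quantity, but it needs upper bounds on $M$, $L$, $R$ and $\|A\|$ as input. Its damped steps solve piecewise linear systems, so we make no claim about the number of *linear* solves.

Piecewise linear approximation of separable costs is classical [10]–[13]. The closest bound on evaluations that we know is due to Dong, Jiang, Lee, Padmanabhan and Ye [14]. For $E$ nonsmooth scalar terms, their centralized method makes $O(E\log(E/\epsilon))$ queries, one after another. In our method all edges query in parallel, and the count per edge does not depend on $E$.

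The new ingredients are a potential function that lets each edge choose its own resolution, a moving grid that needs only a bounded number of new points per step, and a contraction estimate for inexact, infeasible primal-dual steps. The first two also give a result for nonsmooth costs with capacities (Theorem 2).

Several other ideas are borrowed. Comparing a model with the objective after shrinking the step is the idea behind iterative refinement [15]. Counting evaluations separately from cheaper inner steps follows gradient sliding [16]. Our inner solver is the restarted Halpern primal-dual method of Lu and Yang [17]. If exact proximal steps for the true costs were free, that solver alone would give our round bound. Our contribution is to attain it together with the optimal number of evaluations.

Section II states the problem and the inner solver. Section III presents and analyzes the method. Section IV proves the lower bounds, and Section V concludes.

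*Basic Notation and Notions:* The $e$-th component of $x$ is $x^e$, and $x^T$ is its transpose. Primes denote derivatives. Norms are Euclidean norms or the induced operator norms. All constants in $O(\cdot)$ are absolute. We fix
$$\theta=\tfrac1{256},\qquad \lambda=\tfrac1{1+\theta},\qquad \alpha=(1-\theta)\lambda,$$
so that $1-\lambda=\theta\lambda$ and $1-\alpha\le2\theta$.

## II. MINIMUM COST NETWORK OPTIMIZATION PROBLEM

We consider
$$\text{minimize } f(x)=\sum_{e=1}^E\phi_e(x^e)\quad\text{subject to } Ax=b. \tag{1}$$
Each $\phi_e:\mathbb R\to\mathbb R$ is convex and twice continuously differentiable, and $b\in\operatorname{range}(A)$. The matrix $A$ is the incidence matrix of a directed graph, possibly with the row of a reference node deleted. The analysis holds for any nonzero matrix; the graph matters only for the distributed implementation.

Let $Y=\mathbb R^E\times\operatorname{range}(A)$. The residual function $r:Y\to Y$ is
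$$r(y)=\big(\nabla f(x)+A^Tv,\ Ax-b\big),\qquad y=(x,v).$$
We regard $Dr(y)$ as an operator on $Y$, which removes the ambiguity of adding a constant to $v$.

**Assumption 1** (as in [1]): For all $y,\bar y\in Y$,

(a) $\|Dr(y)-Dr(\bar y)\|\le L\|y-\bar y\|$;

(b) $\|Dr(y)^{-1}\|\le M$.

Node $i$ holds $b_i$, $v^i$, and the costs and flows of its outgoing edges. All nodes know $M$, $L>0$, an error level $\epsilon$, and bounds $R\ge\|r(y_0)\|$ and $a\ge\|A\|$, where $y_0\in Y$ is the initial point. In one *round*, one real number is sent in each direction on each edge. One *evaluation* returns $\phi_e'$ and $\phi_e''$ at one point. Arithmetic is exact.

Multiplying $(f,A,b)$ by $M$ multiplies $r,L,R,\epsilon,a$ by $M$ and makes (b) hold with constant 1. **We therefore take $M=1$ until the statement of Theorem 1.** Then $\kappa=LR$. Also $a\ge1$, because $Dr(y)(0,v)=(A^Tv,0)$.

### A. Models of the Cost

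A *model* is a differentiable function $\tilde f(x)=\sum_e\tilde\phi_e(x^e)$ such that every difference quotient of $\tilde\phi_e'$ lies in the interval $\phi_e''(\mathbb R)$. Models are convex. We write $\tilde r$ for the residual with $f$ replaced by $\tilde f$. We use three kinds of model:

- $f$ itself;
- second-order Taylor polynomials of $f$;
- *interpolation models*, in which $\tilde\phi_e'$ is the piecewise linear interpolant of $\phi_e'$ on a finite set of knots, with the two outer pieces extended to infinity.

**Lemma 1:** Let Assumption 1 hold.

(a) For every model, $\tilde r$ is a bijection of $Y$, and $\|y-\bar y\|\le\|\tilde r(y)-\tilde r(\bar y)\|$.

(b) Let $y^*=(x^*,v^*)$ be the zero of $r$, and let $H(x)=f(x)-f(x^*)-\nabla f(x^*)^T(x-x^*)$. For every $y=(x,v)\in Y$,
$$H(x)\le\|r(y)\|^2,\qquad \|x-x^*\|\le\sqrt{2H(x)}+\|Ax-b\|. \tag{2}$$

*Proof:* (a) Choosing one point on each edge gives $\xi\in Y$ with $\tilde r(y)-\tilde r(\bar y)=Dr(\xi)(y-\bar y)$. This proves the inequality. The image of $\tilde r$ is closed by the inequality and open by invariance of domain, so it equals $Y$.

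(b) Write $r(y)=(r_1,r_2)$ and $u=x-x^*$. By convexity and (a),
$$H(x)\le(\nabla f(x)-\nabla f(x^*))^Tu=r_1^Tu-r_2^T(v-v^*)\le\|r(y)\|^2 .$$
By Taylor's theorem, $2H(x)=u^TBu$, where $B$ is the Hessian of $f$ at some point. Assumption 1(b) gives $p,q$ with $Bp+A^Tq=u$, $Ap=0$ and $\|p\|,\|q\|\le\|u\|$. Then $p^TBp=p^Tu\le\|u\|^2$, so
$$\|u\|^2=u^TBp+q^TAu\le\big(\sqrt{2H(x)}+\|Au\|\big)\|u\|.\qquad\blacksquare$$

### B. Distributed Solution of a Model

Define the primal-dual map $J(x,v)=(x^+,v^+)$ of [18] by
$$2ax^++\nabla\tilde f(x^+)=2ax-A^Tv,\qquad v^+=v+\tfrac1{2a}\big(A(2x^+-x)-b\big).$$
For a Taylor or interpolation model, the first equation is a scalar piecewise linear equation on each edge. One application of $J$ therefore costs two rounds and no evaluations.

An *epoch* starts from $s_0\in Y$, computes $s_{t+1}=(s_0+(t+1)Js_t)/(t+2)$, and returns $Js_{n-1}$, where $n=\lceil12a\rceil$. The next lemma is the restart argument of [17] in our setting.

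**Lemma 2:** Let Assumption 1 hold, and let $s^*$ be the zero of $\tilde r$. Then $j\ge1$ consecutive epochs started at $s_0$ return a point $s$ with $\|\tilde r(s)\|\le2^{-j}\|s_0-s^*\|$.

*Proof:* Let
$$T(x,v)=(\nabla\tilde f(x)+A^Tv,\ b-Ax),\qquad P=\begin{pmatrix}2aI&-A^T\\-A&2aI\end{pmatrix}.$$
The operator $T$ is monotone, $aI\preceq P\preceq3aI$, and $P(y-Jy)=T(Jy)$. Hence $J$ is nonexpansive in the norm $\|y\|_P=\sqrt{y^TPy}$, and it fixes $s^*$.

Lieder [19, Theorem 2.1] proves that for a nonexpansive map $J$ of a Hilbert space with fixed point $s^*$, the above iteration satisfies $\|s_t-Js_t\|\le2\|s_0-s^*\|/(t+1)$. Applying this in the $P$-norm,
$$\|\tilde r(Js_{n-1})\|=\|P(s_{n-1}-Js_{n-1})\|\le\frac{6a}n\|s_0-s^*\|\le\frac12\|s_0-s^*\|.$$
By Lemma 1(a), the distance to $s^*$ is also halved. Induction completes the proof. ∎

## III. INEXACT NEWTON-TYPE METHOD

### A. Moving Grids

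Fix an edge and an interval $X=[l,l+2D]$. Let $Q=2/\theta+1$. For $j\ge0$ and $c\in X$, define
$$\sigma_j=2^{1-j}D,\qquad n_j(c)=\Big\lfloor\frac{c-l}{\sigma_j}+\frac12\Big\rfloor,$$
$$G_j(c)=X\cap\{l+\sigma_j(n_j(c)+i): i\in\mathbb Z,\ |i|\le Q\}.$$
The grid with center $c$ and resolution $m\in(0,D]$ is
$$G(c,m)=\{c\}\cup\bigcup_{j:\ \sigma_j>m/2}G_j(c).$$
It contains the endpoints of $X$ and has $O(1+\log(D/m))$ points. A *cell* of a knot set is an open interval between consecutive knots.

**Lemma 3:** (a) If a knot set contains $G(c,m)$, then a cell containing $t\in X$ has length at most $\max\{\theta|t-c|,m\}$.

(b) If $m\le m^+/\theta$ and $|c^+-c|\le4m^+/\theta^2$, then $G(c^+,m^+)\setminus G(c,m)$ has at most $C_0=21(2Q+1)+1$ points.

*Proof:* (a) Among the levels in the grid, take the largest $j$ with $|t-c|\le2\sigma_j/\theta$. Level 0 satisfies this inequality, so $j$ exists. The point $t$ lies between consecutive points of $G_j(c)$, so its cell has length at most $\sigma_j$. If $j$ is the finest level, then $\sigma_j\le m$. Otherwise $|t-c|>2\sigma_{j+1}/\theta=\sigma_j/\theta$.

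(b) Since $16/\theta^2=2^{20}$, at most 20 levels satisfy $m^+/2<\sigma_j\le8m^+/\theta^2$. All coarser levels occur in both grids. If there are any, let $\sigma$ be their smallest spacing, so that $|c^+-c|<\sigma/2$.

A coarser level changes only if the segment from $c-l$ to $c^+-l$ contains an odd multiple of $\sigma_j/2$. This segment contains at most one multiple of $\sigma/2$, and a number is an odd multiple of $\sigma_j/2$ for at most one $j$. Thus at most one coarser level changes, as in a Gray code. Each level has at most $2Q+1$ points, and the new center is one more point. ∎

### B. The Method and Its Stepsize Rule

Assume $0<\epsilon\le\min\{R/2,1/(16L)\}$. Define in advance
$$\rho_0=R,\qquad \rho_{k+1}=\tfrac34\rho_k\min\{1,L\rho_k\},\qquad \tau_k=\rho_{k+1}/12.$$
At iteration $k$ the method forms a model $\tilde f_k$ and finds *any* $\tilde y_k=(\tilde x_k,\tilde v_k)\in Y$ with
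$$\|\tilde r_k(\tilde y_k)\|\le\max\{\tau_k,\epsilon\}. \tag{3}$$

*Damped phase ($L\rho_k>1$).* Edge $e$ uses the interval $X^e=[x_0^e-3R,\,x_0^e+3R]$ and keeps a radius $w_k^e$, with $w_0^e=0$. Let $X=\prod_eX^e$. The edge adds to its previous knots the grid $G(x_k^e,m_k^e)$, where
$$m_k^e=\max\{\theta w_k^e/4,\ \delta\},\qquad\delta=\theta/L.$$
We take $\tilde f_k$ to be the resulting interpolation model. With $\pi_k(x)=x_k+\lambda(x-x_k)$ and $z_k=\pi_k(\tilde x_k)$, the update is
$$y_{k+1}=y_k+\alpha(\tilde y_k-y_k),\qquad w_{k+1}^e=\theta\max\{w_k^e,\ |z_k^e-x_k^e|\}. \tag{4}$$
Note that $x_{k+1}=(1-\theta)z_k+\theta x_k$. In this phase $\tau_k=\rho_k/16>\epsilon$.

*Local phase ($L\rho_k\le1$).* The model is the second-order Taylor polynomial of $f$ at $x_k$, and $y_{k+1}=\tilde y_k$. Condition (3) is then the inexact Newton equation of [1].

### C. Basic Relation

For each edge, let $h_e$ be a nonnegative function that differs from $\phi_e$ by an affine function. Let $\tilde h_e$ differ from $\tilde\phi_e$ by the same affine function, with the constant in $\tilde\phi_e$ chosen so that $\tilde h_e(x_k^e)=h_e(x_k^e)$. Put $H=\sum_eh_e$ and $\tilde H=\sum_e\tilde h_e$. Until Section III-E, we obtain $h_e$ by subtracting the tangent at $x^{*e}$, so that $H$ is the function in Lemma 1.

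Our potential is the largest value of $H$ on the box $I_k=\prod_e[x_k^e-w_k^e,\,x_k^e+w_k^e]$:
$$S_k=\max_{x\in I_k}H(x)=\sum_e\max\{h_e(x_k^e-w_k^e),\,h_e(x_k^e+w_k^e)\}.$$
The next proposition charges the interpolation error of each edge to its own term of $S_k$ and to its own step. This is why the number of edges does not enter the bounds.

**Proposition 1:** Let Assumption 1(a) hold, and suppose $I_k\subseteq X$ at a damped iteration. For all $x\in X$,
$$\tilde H(\pi_k(x))\le\lambda H(x)+2\theta S_k+\tfrac\theta4\|x-x_k\|^2, \tag{5}$$
$$H(\pi_k(x))\le\lambda\tilde H(x)+2\theta S_k+\tfrac\theta4\|x-x_k\|^2. \tag{6}$$
If also $\tilde x_k\in X$, then $I_{k+1}\subseteq X$,
$$S_{k+1}\le H(z_k)+2\theta S_k, \tag{7}$$
and the next grid adds at most $C_0$ knots on each edge.

*Proof:* We work on one edge and then sum. Write $c=x_k^e$, $w=w_k^e$, $g=h_e'$ and $\tilde g=\tilde h_e'$, and let $S$ be this edge's term of $S_k$. The functions $g$ and $\tilde g$ are nondecreasing and agree at the knots, one of which is $c$. By reflection we may assume $x\ge c$.

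Let $t\in(c,\pi_k(x))$ lie in a cell $(t_-,t_+)$ of length $\ell$. Put $\hat t=c+(1+\theta)(t-c)\in[t,x]$. By Lemma 3(a), one of three cases holds.

1. $\ell\le\theta(t-c)$. Then $t_+\le\hat t$, so $\tilde g(t)\le g(t_+)\le g(\hat t)$.
2. $\ell\le\delta$. Since $g'$ is $L$-Lipschitz, the error bound for linear interpolation gives $|\tilde g(t)-g(t)|\le\frac L2(t-t_-)(t_+-t)\le\frac\theta2(t-c)$.
3. $\theta(t-c)<\ell\le\theta w/4$. Then $w>0$, the cell lies in $[c,c+w/2]$, and $|\tilde g(t)-g(t)|\le g(t_+)-g(t_-)$.

Since $0\le h_e\le S$ on $[c-w,c+w]$, convexity gives $g(c+w/2)\le2S/w$ and $g(c)\ge-S/w$ when $w>0$. The integral of $|\tilde g-g|$ over the points in case 3 is therefore at most $(\theta w/4)(3S/w)\le\theta S$.

In cases 2 and 3 we also use $g(t)\le g(\hat t)$. Integrating from $c$ to $\pi_k(x)$ gives
$$\tilde h_e(\pi_k(x))-h_e(c)\le\lambda\big(h_e(x)-h_e(c)\big)+\theta S+\tfrac\theta4(x-c)^2.$$
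Since $(1-\lambda)h_e(c)\le\theta S$, this proves (5). The estimates in all three cases remain valid with $g$ and $\tilde g$ exchanged, which proves (6).

Now write $z=z_k^e$. If $w\ge|z-c|$, the endpoints of the new interval are $(1-\theta)z+\theta(c\pm w)$. Otherwise they are $z$ and $(1-2\theta)z+2\theta c$. In both cases they lie in $X^e$, and convexity bounds $h_e$ at these points by $h_e(z)+2\theta S$. This proves (7).

Finally, (4) gives $m_k^e\le m_{k+1}^e/\theta$ and $|x_{k+1}^e-x_k^e|\le w_{k+1}^e/\theta\le4m_{k+1}^e/\theta^2$. Lemma 3(b) applies. ∎

### D. Global Convergence of the Method

*1) Convergence Rate for the Damped Phase:* Each damped step contracts the error bound by a fixed factor, regardless of the distance to the solution.

**Proposition 2:** Let Assumption 1 hold, and let $K_1$ be the first index with $L\rho_k\le1$. For all $k\le K_1$,
$$I_k\subseteq X,\qquad S_k\le\rho_k^2,\qquad\|Ax_k-b\|\le\rho_k,\qquad\|y_k-y^*\|\le\rho_k. \tag{8}$$
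For $k<K_1$, every $\tilde y_k$ satisfying (3) has $\|\tilde y_k-y^*\|\le0.7\rho_k$.

*Proof:* For $k=0$, (8) follows from Lemma 1, since $S_0=H(x_0)$. Assume (8) for some $k<K_1$, and drop the index from $\rho,\tau,\pi,z,\tilde y,\tilde r$. Write
$$\tilde r(\tilde y)=(r_1,r_2),\qquad q=\tilde v-v^*,\qquad d=\|\tilde y-y^*\|.$$

We first construct a comparison flow that detects the dual error $q$. Let $u$ be the primal part of $r^{-1}(0,-q/2)$. By Lemma 1,
$$Au-b=-q/2,\qquad\|u-x^*\|\le\|q\|/2,\qquad H(u)\le\|q\|^2/4.$$
Each $x_0^e$ is a knot, so $\tilde r(y_0)=r(y_0)$. Lemma 1(a) then gives $\|\tilde y-y_0\|\le2R$ and $\|y^*-y_0\|\le R$. Hence $\|q\|\le3R$ and $\|u-x_0\|\le2.5R$, so both $\tilde x$ and $u$ lie in $X$.

We have $\nabla\tilde H(\tilde x)=r_1-A^Tq$, as well as
$$A(\tilde x-\pi(u))=r_2+\tfrac\lambda2q-(1-\lambda)(Ax_k-b),\qquad\|\pi(u)-x^*\|\le\tfrac d2+\theta\rho.$$
By convexity of $\tilde H$,
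$$\begin{aligned}
\tilde H(\tilde x)-\tilde H(\pi(u))&\le\big[r_1^T(\tilde x-x^*)-q^Tr_2\big]+r_1^T(x^*-\pi(u))-\tfrac\lambda2\|q\|^2+\theta\rho d\\
&\le\tfrac32\tau d+\theta\tau\rho+\theta\rho d-\tfrac\lambda2\|q\|^2 .
\end{aligned}$$
Put $\Delta=2\theta\rho^2+\frac\theta4(d+\rho)^2$. Relation (5) gives $\tilde H(\pi(u))\le\frac\lambda4\|q\|^2+\Delta$. Relation (6) and $H\ge0$ give $H(z)\le H(z)/\lambda\le\tilde H(\tilde x)+(1+\theta)\Delta$. We combine these three estimates, using $\tau=\rho/16$ and $2\rho d\le\rho^2+d^2$:
$$\Gamma:=H(z)+\tfrac\lambda4\|q\|^2\le\tfrac3{32}\rho d+\theta(6\rho^2+2d^2). \tag{9}$$

We next bound $d$ in terms of $\Gamma$. We have
$$\lambda(\tilde x-x^*)=(z-x^*)-(1-\lambda)(x_k-x^*),\qquad \|Az-b\|\le\lambda\tau+(1-\lambda)\rho.$$
Thus (2) yields $\|\tilde x-x^*\|\le(1+\theta)\sqrt{2H(z)}+\tau+2\theta\rho$. It follows that
$$d\le\sqrt{2(1+\theta)^2H(z)+\|q\|^2}+\tau+2\theta\rho\le2\sqrt{(1+\theta)\Gamma}+\tfrac9{128}\rho. \tag{10}$$

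If $d>0.7\rho$, then (9) gives $\Gamma\le0.19d^2$, and (10) gives $d\le0.88d+0.11d$, a contradiction. So $d\le0.7\rho$, and (9) gives $H(z)\le0.1\rho^2$.

By (4) and Proposition 1, $I_{k+1}\subseteq X$ and
$$S_{k+1}\le(0.1+2\theta)\rho^2,\quad\|Ax_{k+1}-b\|\le(\tfrac1{16}+2\theta)\rho,\quad\|y_{k+1}-y^*\|\le(0.7+2\theta)\rho.$$
Since $\rho_{k+1}=0.75\rho$, this establishes (8) for $k+1$. ∎

*2) Convergence Rate for the Local Phase:* Here the standard analysis of inexact Newton steps applies.

**Proposition 3:** Let Assumption 1 hold, and let $K$ be the first index with $\tau_K<\epsilon$. Then
$$K_1\le K\le K_1+\log_2\log_2\frac1{L\epsilon}+2.$$
Moreover, $\|y_k-y^*\|\le\max\{\rho_k,9\epsilon\}$ for all $k$, and $\|r(y_k)\|\le\epsilon+4L\epsilon^2$ for all $k\ge K+4$.

*Proof:* We have $K\ge K_1$ because $\tau_k>\epsilon$ in the damped phase. For $k\ge K_1$, the number $\frac34L\rho_k$ is squared at each step. Hence $9L\tau_{K_1+j}\le(3/4)^{2^{j+1}}$, which is at most $L\epsilon$ for $j=\lceil\log_2\log_2(1/(L\epsilon))\rceil+1$. This bounds $K$.

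Let $d_k=\|y_k-y^*\|$. For $k\ge K_1$, Taylor's theorem gives $\|\tilde r_k(y)-r(y)\|\le\frac L2\|y-y_k\|^2$. Taking $y=y^*$ and applying Lemma 1(a) to $\tilde r_k$, we obtain
$$d_{k+1}\le\max\{\tau_k,\epsilon\}+\tfrac L2d_k^2 .$$
Since $\tau_k=L\rho_k^2/16$, induction from (8) gives $d_k\le\rho_k$ for $k\le K$, and then $d_{K+1}\le\epsilon+8\tau_K\le9\epsilon$. Using $L\epsilon\le1/16$, we get $d_{K+2}\le3.54\epsilon$ and $d_k\le1.4\epsilon$ for all $k\ge K+3$. For such $k$,
$$\|r(y_{k+1})\|\le\epsilon+\tfrac L2(d_k+d_{k+1})^2\le\epsilon+4L\epsilon^2.\qquad\blacksquare$$

*3) Total Complexity:* We now combine the two phases and return to general $M$.

**Theorem 1:** Let problem (1) satisfy Assumption 1. Let $R\ge\|r(y_0)\|$, $a\ge\|A\|$, $\kappa=M^2LR$, and $0<\epsilon\le\min\{R/2,1/(16M^2L)\}$. Apply the method after the scaling of Section II.

(a) For any choice of points satisfying (3), the damped phase has $K_1=\lceil\log_{4/3}\max\{1,\kappa\}\rceil$ iterations. From iteration $K+4\le K_1+\log_2\log_2(1/(M^2L\epsilon))+6$ onward,
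$$\|r(y_k)\|\le\epsilon+4M^2L\epsilon^2\le2\epsilon .$$

(b) To compute $y_{K+4}$, each edge makes at most
$$O(\log(2+\kappa))+\log_2\log_2\frac1{M^2L\epsilon}$$
evaluations.

(c) When (3) is solved by the epochs of Section II-B, computing $y_{K+4}$ takes $O(Ma\log(R/\epsilon))$ rounds in total.

*Proof:* We again take $M=1$. Part (a) follows from the definition of $\rho_k$ and Proposition 3.

(b) If $\kappa>1$, the first grid has $O(1+\log(3R/\delta))=O(\log(2+\kappa))$ points. Each later damped iteration adds at most $C_0$ knots, by Propositions 1 and 2. Each local iteration uses one evaluation.

(c) The zero of $\tilde r_k$ is within $2\max\{\rho_k,9\epsilon\}$ of $y_k$. In the damped phase this follows from Proposition 2, because the zero satisfies (3). In the local phase the distance is at most $d_k+\frac L2d_k^2$, and $Ld_k\le1$. By Lemma 2, it suffices to start at $y_k$ and run
$$\Big\lceil\log_2\frac{2\max\{\rho_k,9\epsilon\}}{\max\{\tau_k,\epsilon\}}\Big\rceil$$
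epochs. Every node knows this number in advance.

For $k<K$ it equals $\lceil\log_2(24\rho_k/\rho_{k+1})\rceil$, which is $O(\log(\rho_k/\rho_{k+1}))$ since $\rho_k/\rho_{k+1}\ge4/3$. These terms sum to $O(\log(R/\rho_K))$, and $\rho_K\ge2\epsilon$. Iteration $K$ needs $O(\log(R/\epsilon))$ epochs, and each later iteration needs at most five. Each epoch takes $O(a)$ rounds. ∎

### E. Nonsmooth Costs and Capacity Constraints

If the models are minimized exactly, the evaluation bound extends to problems that do not satisfy Assumption 1. We claim no communication bound in this case.

**Theorem 2:** Let $F$ be a closed convex set with $x_0\in F\subseteq X=\prod_e[x_0^e-D_e,\,x_0^e+D_e]$, where $D_e>0$. Let each $\phi_e:\mathbb R\to\mathbb R$ be convex, with subgradients bounded in absolute value by $\Lambda_e$ on $X^e$. Run the primal part of (4) with $w_0^e=D_e$ and $\delta=0$, interpolating one subgradient at each knot and taking $\tilde x_k\in\arg\min_F\tilde f_k$. Then $x_k\in F$ and
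$$f(x_k)-\min_Ff\le5\cdot32^{-k}\sum_e\Lambda_eD_e.$$
Computing $x_k$ takes $O(k)$ subgradient evaluations per edge.

*Proof:* Choose a minimizer $x^*$ and $s\in\partial f(x^*)$ such that $p(x)=s^T(x-x^*)\ge0$ on $F$. Take $H=f-f(x^*)-p$, which is a sum of nonnegative convex functions $h_e$.

The proof of Proposition 1 used smoothness only in case 2, which cannot occur when $\delta=0$. With $g$ a selection of subgradients agreeing with the evaluations, the proposition therefore holds without its quadratic terms. This also gives the evaluation count, since the first grid has $O(1)$ points.

All iterates are convex combinations of points of $F$. Put $\Phi_k=S_k+p(x_k)\ge f(x_k)-f(x^*)$. By the optimality of $\tilde x_k$ and (5),
$$(\tilde H+p)(\tilde x_k)\le(\tilde H+p)(\pi_k(x^*))\le2\theta\Phi_k.$$
Then (6) gives $(H+p)(z_k)\le4\theta\Phi_k$, and (7) gives $\Phi_{k+1}\le6\theta\Phi_k\le\Phi_k/32$. Finally, $h_e\le4\Lambda_eD_e$ on $X^e$ and $p(x_0)\le\sum_e\Lambda_eD_e$, so $\Phi_0\le5\sum_e\Lambda_eD_e$. ∎

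## IV. LOWER BOUNDS

We show that neither count in Theorem 1 can be improved in order. The constructions adapt two standard techniques: the resisting oracle [20] and the finite speed of information in a network [21].

### A. Evaluations

**Proposition 4:** There are absolute constants $c,C>0$ with the following property. Let $M\ge3$, $\kappa=M^2LR\ge54$ and $0<\epsilon\le1/(16M^2L)$. Suppose a deterministic method finds $y$ with $\|r(y)\|\le2\epsilon$ on every two-edge instance that satisfies Assumption 1 and $\|r(0)\|\le R$. Then on some such instance it evaluates one edge at least
$$c\log\kappa+\log_2\log_2\frac1{M^2L\epsilon}-C$$
times. This holds even if evaluations also return function values.

*Proof:* Take two parallel edges, with $A=(1\ \ 1)$ and $b=0$. Let $\mu=6/M$, $\phi_2(t)=\mu t^2/8$ and $\phi_1=\psi-\phi_2$, where $\psi''\in[\mu/2,3\mu/2]$ and $|\psi'''|\le L$. The optimal flow on the first edge is the minimizer of $\psi$.

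Up to sign, the entries of $Dr^{-1}$ are $1/\psi''$, $\phi_i''/\psi''$ and $\phi_1''\phi_2''/\psi''$. Each is at most $2/\mu$, so Assumption 1 holds. If the minimizer of $\psi$ lies in $[-w_0,w_0]$, where $w_0=MR/9$, then $\|r(0)\|=|\psi'(0)|\le R$.

Fix $\eta\in(0,1/4]$ and a smooth function $B$ supported in $[-1,1]$ with $|B''|\le1/2$, $|B'''|\le1$, and $B'=\eta$ on $[-2\eta,2\eta]$. For small $\eta$, the product of $\eta t$ and a fixed cutoff function has these properties.

Start from $\psi_0(t)=\mu t^2/2$ and $t_0=0$. With $\nu_k=\min\{1,Lw_k/\mu\}$, define
$$\psi_{k+1}(t)=\psi_k(t)\mp\mu\nu_kw_k^2B\Big(\frac{t-t_k}{w_k}\Big),\qquad w_{k+1}=\eta\nu_kw_k,\qquad t_{k+1}=t_k\pm w_{k+1}.$$
By induction, the intervals $U_k=(t_k-w_k,t_k+w_k)$ are nested, and $\psi_k'(t)=\mu(t-t_k)$ on $U_k$. The second and third derivatives of the $k$-th perturbation are bounded by $\mu/2$ and $L$, and they vanish outside $U_k\setminus U_{k+1}$. Thus every $\psi_k$ is an allowed choice of $\psi$.

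The two possible intervals $U_{k+1}$ are disjoint. At query $k=0,1,\dots$ to the first edge, choose the sign so that the query lies outside $U_{k+1}$, and answer according to $\psi_{k+1}$. Later perturbations do not change this answer. After $n$ queries, both choices of $\psi_{n+1}$ remain consistent, and their minimizers are $2w_{n+1}$ apart. By Lemma 1(a), success requires $w_{n+1}\le2M\epsilon$.

Let $u_k=Lw_k/\mu$. Then $u_0=\kappa/54$ and $u_{k+1}=\eta u_k\min\{1,u_k\}$, and success requires $u_{n+1}\le M^2L\epsilon$. For $k_1=\lfloor\log_{1/\eta}u_0\rfloor$ we have $u_{k_1}\ge1$, and induction gives $u_{k_1+j}\ge\eta^{2^j-1}$. Hence $n+1>k_1$ and
$$2^{\,n+1-k_1}\log_2(1/\eta)\ge\log_2\frac1{M^2L\epsilon}.$$
Taking logarithms proves the claim. ∎

### B. Communication

**Proposition 5:** Let $s,p$ be positive integers, $M=8s/\sqrt p$, $a=\sqrt{6p}$, and $R>4\epsilon>0$. There is a network with quadratic costs that satisfies $\|A\|\le a$ and Assumption 1 for every $L>0$, and has the following property. Any deterministic method that attains $\|r(y)\|\le2\epsilon$ for all supplies with $\|r(0)\|\le R$ needs at least
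$$\frac{Ma}{10}\log_2\frac R{4\epsilon}$$
rounds. This holds even if messages are unlimited and every node knows the graph and the costs.

*Proof:* Take a rooted tree with $n_t=2^{\lfloor t/s\rfloor}$ nodes at level $t$, each having $n_{t+1}/n_t\in\{1,2\}$ children. Let its depth exceed $s+2s\log_2(R/(4\epsilon))+1$. Direct the edges away from the root and replace each by $p$ parallel copies. Merge the last level into the reference node, whose row is deleted. The other nodes have degree at most $3p$, so $\|A\|^2\le6p$.

Let $v$ vanish at the reference node. Let $V_t$ be its norm on level $t$, and let $g_t$ be the norm of the differences between the nodes of level $t$ and their parents in the tree. The triangle inequality gives $V_t/\sqrt{n_t}\le(V_{t+1}+g_{t+1})/\sqrt{n_{t+1}}$. Therefore
$$V_t\le\sum_{i\ge1}2^{-\lfloor i/s\rfloor/2}g_{t+i}.$$
The coefficients sum to at most $4s$, so Young's convolution inequality gives $\|v\|\le4s\|A^Tv\|/\sqrt p$. Every singular value $\sigma$ of $A$ is thus at least $\mu=\sqrt p/(4s)$.

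Take $\phi_e(t)=\mu t^2/2$. The eigenvalues of $Dr$ are among the numbers $\mu$ and $(\mu\pm\sqrt{\mu^2+4\sigma^2})/2$. All have modulus at least $\mu/2=1/M$, so Assumption 1 holds.

Consider the two supplies equal to $+R/\sqrt s$ and to $-R/\sqrt s$ on levels $0,\dots,s-1$, and to zero on the other rows. Suppose the method stops after $t<2s\log_2(R/(4\epsilon))$ rounds. Nodes at level $s+t$ or deeper cannot distinguish the two supplies. So the total output flow $W$ from level $s+t$ to the next level is the same in both cases.

Levels $0,\dots,s+t$ contain $n\le4s\,2^{t/s}$ nodes. Summing $Ax-b$ over these nodes gives $|W\mp R\sqrt s|\le2\epsilon\sqrt n$ for both signs. Hence $R\le4\epsilon\,2^{t/(2s)}$, a contradiction. The claim follows because $Ma=8\sqrt6\,s<20s$. ∎

## V. CONCLUSIONS

For separable network costs under the assumptions of [1], the damped phase needs only $O(\log\kappa)$ iterations and derivative evaluations per edge. The whole problem can be solved, at the same time, in the order of rounds that one linear Newton system requires in the worst case. Both counts are optimal in order for deterministic methods, in the parameter ranges of Section IV.

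These are complexity results. The constants have not been optimized ($C_0$ is about $2\times10^4$), and we have not tested the method numerically. Reducing these constants and removing the need to know $M$, $L$ and $R$ remain open.

## REFERENCES

[1] A. Jadbabaie, A. Ozdaglar, and M. Zargham, "A distributed Newton method for network optimization," *Proc. IEEE CDC*, 2009.

[2] M. Zargham, A. Ribeiro, A. Jadbabaie, and A. Ozdaglar, "Accelerated dual descent for network optimization," arXiv:1104.1157.

[3] R. Tutunov, H. Bou Ammar, and A. Jadbabaie, "Fast, accurate second order methods for network optimization," arXiv:1503.06883.

[4] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optim.*, 2013.

[5] Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," arXiv:1705.07260.

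[6] D. Kovalev and A. Gasnikov, "The first optimal acceleration of high-order methods in smooth convex optimization," *NeurIPS*, 2022.

[7] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford, "Optimal and adaptive Monteiro–Svaiter acceleration," *NeurIPS*, 2022.

[8] A. Salim, L. Condat, D. Kovalev, and P. Richtárik, "An optimal algorithm for strongly convex minimization under affine constraints," *AISTATS*, 2022.

[9] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, "Decentralized optimization with coupled constraints," arXiv:2407.02020.

[10] R. R. Meyer, "Two-segment separable programming," *Management Science*, 1979.

[11] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *J. ACM*, 1990.

[12] A. V. Karzanov and S. T. McCormick, "Polynomial methods for separable convex optimization in unimodular linear spaces with applications," *SIAM J. Comput.*, 1997.

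[13] D. P. Bertsekas and H. Yu, "A unifying polyhedral approximation framework for convex optimization," *SIAM J. Optim.*, 2011.

[14] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," arXiv:2208.03811.

[15] D. Adil, R. Kyng, R. Peng, and S. Sachdeva, "Iterative refinement for $\ell_p$-norm regression," *SODA*, 2019.

[16] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, 2016.

[17] H. Lu and J. Yang, "Restarted Halpern PDHG for linear programming," arXiv:2407.16144.

[18] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vision*, 2011.

[19] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optim. Lett.*, 2021.

[20] A. Nemirovsky and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

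[21] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.
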